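# How far wrapped flat-top kernel density estimators can be improved when the characteristic function has finite support

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the characteristic function of a circular density vanishes beyond frequency $T$, wrapped flat-top kernel density estimators have a mean integrated squared error (MISE) of order $T/n$. This study determines how much smaller the error of an efficient estimator can be. We consider strictly positive densities, fix $T$, and let $n\to\infty$. The benchmark is the local asymptotic minimax risk among densities with the same set of frequencies. When all frequencies up to $T$ are present, the wrapped sinc kernel loses a factor below $1+1/(1-\gamma)\approx4.1947$, where $\gamma$ is the Garsia–Rodemich–Rumsey constant. No smaller number works for all $T$. When frequencies are missing, no such constant exists. For infinitely many $T$, we construct open families of densities with about $T/2$ free parameters on which every kernel, even one chosen with knowledge of the density, has an asymptotic MISE of at least $T/(4\pi n)$, whereas one data-driven estimator attains $O(1/(Tn))$. A matching lower bound shows that the largest possible loss has exact order $T^2$. With only the two harmonics $1$ and $T$, the largest loss has exact order $\sqrt T$.

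## 1 Introduction

Let $\Theta_1,\dots,\Theta_n$ be independent observations from a circular density $f$, with characteristic function $\phi_t(f):=\int_0^{2\pi}f(\theta)e^{it\theta}d\theta$. A kernel density estimator has the form
$$\hat f_K(\theta)=\frac1n\sum_{j=1}^nK(\theta-\Theta_j),$$
where $K$ is a non-random square-integrable function on the circle. We measure the error of an estimator $\hat f$ by $\mathrm{MISE}[\hat f]:=\mathrm E\int_0^{2\pi}(\hat f-f)^2d\theta$.

Tsuruta (2026), building on Politis and Romano (1999) and Politis (2001), studies the wrapped flat-top kernels $K_{\nu,c}$. For integer $\nu$, their Fourier coefficients equal one for $|t|\le\nu$ and zero for $|t|>c\nu$. The wrapped sinc kernel has $c=1$. The wrapped trapezoid kernel has an integer $c\ge2$ and decreases linearly in between. His fastest rate holds under Condition C3), which requires $\phi_t(f)=0$ for $|t|>T$. With $\nu=T$, his Theorem 5 gives
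$$\mathrm{MISE}[\hat f_{T,c}]\le\frac{cT}{\pi n}.\tag{1}$$
He identifies the constant in (1) as the contribution of that theorem, and we ask how far it can be lowered.

Earlier results on the real line suggest that there is little room. Watson and Leadbetter (1963) find the best kernel for a known density. Davis (1977) shows that a kernel can reach the rate $n^{-1}$ exactly when the characteristic function has bounded support. Ibragimov and Khasminskii (1982) show that the sinc estimator is asymptotically minimax over a whole band-limited class. Chacón et al. (2007) and Glad et al. (2007) give further reasons to prefer the sinc kernel among flat-top kernels.

These results compare kernels with each other, or concern the hardest density in a class. They do not limit what another method can gain near a given density. Likelihood methods have been developed for trigonometric sums by Fernández-Durán (2004) and for band-limited densities by Agarwal et al. (2015) and Agarwal and Agarwal (2026). Agarwal et al. (2015) report gains over the sinc estimator in simulations. To our knowledge, the largest possible gain has not been determined.

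This study determines it on the circle, in the local asymptotic minimax sense and for strictly positive densities. The answer depends on which frequencies occur.

| Positive frequencies of $f$ | Largest loss of the best kernel |
|---|---|
| $\{1,\dots,T\}$ | below $1+1/(1-\gamma)\approx4.1947$, and tending to it as $T\to\infty$ |
| $\{1,T\}$ | exact order $\sqrt T$ |
| the worst subset of $\{1,\dots,T\}$ | exact order $T^2$ |

In the last case the attainable constant decreases like $1/T$, although the number of unknown parameters grows linearly in $T$.

Section 2 defines the benchmark and states the results. Section 3 works out the cardioid distribution, and Section 4 concludes. All proofs are given in the Appendix.

## 2 Efficiency of wrapped flat-top kernel density estimators

Write $\langle g\rangle:=(2\pi)^{-1}\int_0^{2\pi}g\,d\theta$ and $\|g\|^2:=\langle|g|^2\rangle$. We identify $f$ with $p:=2\pi f$, so that $\langle p\rangle=1$ and $\|p\|^2=\sum_t|\phi_t(f)|^2$.

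Throughout, $\Lambda\ne\{0\}$ is a finite symmetric set of integers containing $0$. We use the following notation.

- $\mathcal T_\Lambda$ is the space of real trigonometric polynomials with frequencies in $\Lambda$, and $\mathcal T^0_\Lambda$ is its mean-zero subspace.
- $\mathcal P_\Lambda:=\{p\in\mathcal T_\Lambda:p\ge0,\ \langle p\rangle=1\}$.
- $\mathcal P_\Lambda^\circ$ consists of the strictly positive $p\in\mathcal P_\Lambda$ with $\phi_t(f)\neq0$ for every $t\in\Lambda$.

The set $\mathcal P_\Lambda$ is compact and convex, and $\mathcal P^\circ_\Lambda$ is open and dense in it. Each strictly positive, non-uniform density satisfying Condition C3) belongs to exactly one $\mathcal P_\Lambda^\circ$.

The exact MISE of a kernel estimator (Tsuruta, 2026, Theorem 1) is given by
$$2\pi\,\mathrm{MISE}[\hat f_K]=\sum_t\Big\{|\phi_t(f)|^2|1-\phi_t(K)|^2+\frac1n|\phi_t(K)|^2(1-|\phi_t(f)|^2)\Big\}.\tag{2}$$
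The minimum of the $t$-th term over $\phi_t(K)$ is $a(1-a)/\{1+(n-1)a\}$, where $a=|\phi_t(f)|^2$. This is the calculation of Watson and Leadbetter (1963). For $p\in\mathcal P_\Lambda^\circ$, it yields
$$\lim_{n\to\infty}2\pi n\inf_K\mathrm{MISE}[\hat f_K]=|\Lambda|-\|p\|^2=:Q_\Lambda(p).\tag{3}$$
If $T=\max\Lambda$, then (2) also gives, for the wrapped sinc and trapezoid kernels and every $n$,
$$2\pi n\,\mathrm{MISE}[\hat f_{T,c}]=2T+1-\|p\|^2+D_{T,c}.\tag{4}$$
Here $D_{T,1}=0$, and $D_{T,c}=2\sum_{j=1}^{k-1}(j/k)^2$ with $k=(c-1)T$ for $c\ge2$.

We compare these constants with the information bound.

**Definition 1.** For $p\in\mathcal P_\Lambda$, let
$$V_\Lambda(p):=\sum_u\ \sup_{g\in\mathcal T^0_\Lambda}\big\{2\langle ug\rangle-\langle g^2/p\rangle\big\},$$
where $u$ runs over an orthonormal basis of $\mathcal T_\Lambda^0$. The *largest loss* of kernel estimation on $\Lambda$ is
$$\mathcal L(\Lambda):=\sup_{p\in\mathcal P^\circ_\Lambda}\frac{Q_\Lambda(p)}{V_\Lambda(p)}.$$

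For $p>0$, the number $V_\Lambda(p)$ is the trace of the inverse Fisher information matrix. The following estimator attains it without knowing $\Lambda$.

**Definition 2.** Let $n\ge9$ and $m:=\lfloor\sqrt n\rfloor$. From the first $m$ observations, compute $\hat\phi_t:=m^{-1}\sum_{j\le m}e^{it\Theta_j}$ and
$$\hat\Lambda:=\{t:|t|\le\log m,\ |\hat\phi_t|>m^{-1/4}\},\qquad w(\theta):=\max\Big\{\sum_{t\in\hat\Lambda}\hat\phi_te^{-it\theta},\frac1{\log m}\Big\}.$$
Let $\tilde p_n\in\mathcal T_{\hat\Lambda}$ be the solution of the linear equations
$$\Big\langle\frac{\tilde p_nh}{w}\Big\rangle=\frac1{n-m}\sum_{j>m}\frac{h(\Theta_j)}{w(\Theta_j)}\qquad\text{for all }h\in\mathcal T_{\hat\Lambda}.$$
The *reweighted estimator* is $\tilde f_n:=\tilde p_n/(2\pi)$.

**Theorem 1.** *Let $p\in\mathcal P^\circ_\Lambda$.*

*(a) For every sequence of estimators $\hat f_n$ and every neighbourhood $U$ of $p$ in $\mathcal P_\Lambda$,*
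$$\liminf_{n\to\infty}\ \sup_{q\in U}\ 2\pi n\,\mathrm{MISE}_q[\hat f_n]\ge V_\Lambda(p).$$

*(b) The reweighted estimator satisfies $2\pi n\,\mathrm{MISE}_p[\tilde f_n]\to V_\Lambda(p)$, uniformly on compact subsets of $\mathcal P_\Lambda^\circ$.*

**Remark 1.** Theorem 1 is standard parametric theory and serves only to give $\mathcal L(\Lambda)$ its meaning. Part (a) is the Hájek–Le Cam bound. Definition 2 combines a threshold in the spirit of Politis (2003) with a one-step estimator based on sample splitting, as in Schick (1986). Because (b) is locally uniform, the gains below hold on open subsets of $\mathcal P_\Lambda$ and do not come from superefficiency at isolated points. Projecting $\tilde f_n$ onto the set of densities does not increase its error (Glad et al., 2003).

We first treat the set $\Lambda_T:=\{-T,\dots,T\}$, which has no gaps. Put $S_T:=\max\{\|p\|^2:p\in\mathcal P_{\Lambda_T}\}$ and
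$$\gamma:=\sup\Big\{\int_{\mathbb R}\Big|\int_{\mathbb R}a(x+y)\overline{a(y)}\,dy\Big|^2dx:\ \operatorname{supp}a\subset[0,1],\ \int|a|^2=1\Big\}.$$
Garsia et al. (1969) study this extremal problem for positive definite functions and obtain $\gamma=0.686981\ldots$.

**Theorem 2.** *For every $T\ge1$,*
$$\mathcal L(\Lambda_T)=1+\frac{T}{T+1-S_T}<1+\frac1{1-\gamma}\approx4.1947.$$
*More generally, the wrapped sinc and trapezoid kernels with $\nu=T$ satisfy*
$$\sup_{p\in\mathcal P^\circ_{\Lambda_T}}\frac{2\pi n\,\mathrm{MISE}[\hat f_{T,c}]}{V_{\Lambda_T}(p)}=1+\frac{T+D_{T,c}}{T+1-S_T}<1+\frac{2c+1}{3(1-\gamma)}.$$
*In both displays, the left-hand side converges to the upper bound as $T\to\infty$.*

**Remark 2.** For the trapezoid kernel with $c=2$, which Tsuruta (2026) uses, the sharp constant is approximately $6.3245$. Thus, when there are no gaps, no estimator improves on these kernels by more than an absolute factor, even locally.

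The next theorem shows that gaps change the order of the answer.

**Theorem 3.** *(a) If $\Lambda\subset\Lambda_T$ and $p\in\mathcal P^\circ_\Lambda$, then*
$$V_\Lambda(p)\ge\frac1{3T+1}.$$

*(b) There is an absolute constant $C$ with the following property. Let $N$ be a sufficiently large odd integer, let $T=2N$, and let*
$$\Lambda=\{\pm1\}\cup\{t\text{ even}:|t|<N\}\cup\{\pm2N\}.\tag{5}$$
*Then, on a non-empty open subset of $\mathcal P^\circ_\Lambda$,*
$$Q_\Lambda(p)\ge\frac T2\qquad\text{and}\qquad V_\Lambda(p)\le\frac CT.$$

*(c) There is an absolute constant $c_0>0$ such that, for every $T\ge1$,*
$$c_0T^2\le\max_{\Lambda\subset\Lambda_T}\mathcal L(\Lambda)\le8T^2.$$

**Remark 3.** On the open set in (b), the limit of $n\,\mathrm{MISE}$ is about $T/\pi$ for the wrapped sinc kernel and at least $T/(4\pi)$ for the best kernel. For the reweighted estimator it is at most $C/(2\pi T)$. The gain does not come from discarding empty frequencies, because the best kernel in (3) already discards them.

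The densities that we construct are uniformly close to $\frac12\max(-\sin\theta,0)$. On $[0,\pi]$ they carry a ripple of height $O(1/T)$ that almost touches zero at about $T/2$ points. The scarcity of observations near each such point determines one linear combination of the parameters very accurately. At most two directions remain, and the ripple gives each of them Fisher information of order at least $T$.

The proof of (a) uses only the rotations of $f$. Hence, at these densities, knowing $f$ up to a rotation would improve the information bound by no more than a constant factor.

An unbounded loss does not require many parameters.

**Theorem 4.** *There are absolute constants $c_0,C>0$ such that, for every $T\ge2$,*
$$c_0\sqrt T\le\mathcal L(\{0,\pm1,\pm T\})\le C\sqrt T.$$

**Remark 4.** The neighbourhoods in Theorems 3 and 4 consist of densities with the same gaps. We claim no uniformity when the gaps are filled with small non-zero coefficients. Moreover, $n$ tends to infinity before $T$ does, and our examples have small minima. The sample size needed to realize the gains may therefore be large.

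## 3 Example

Consider the cardioid distribution $p(\theta)=1+2\rho\cos\theta$ with $0<\rho<1/2$, and put $\sigma:=\sqrt{1-4\rho^2}$. Direct integration gives
$$\Big\langle\frac{\cos^2\theta}{p}\Big\rangle=\frac1{\sigma(1+\sigma)},\qquad\Big\langle\frac{\sin^2\theta}p\Big\rangle=\frac1{1+\sigma},\qquad\Big\langle\frac{\sin\theta\cos\theta}p\Big\rangle=0.$$
Therefore $V_{\Lambda_1}(p)=(1+\sigma)^2/2$, while $Q_{\Lambda_1}(p)=(3+\sigma^2)/2$.

| $\rho$ | 0.25 | 0.40 | 0.48 | 0.499 | $\to0.5$ |
|---|---|---|---|---|---|
| $Q_{\Lambda_1}/V_{\Lambda_1}$ | 1.08 | 1.31 | 1.88 | 2.66 | $\to3$ |

The limit agrees with Theorem 2, because $S_1=3/2$.

The value $\rho=1/2$ is Scenario M4 of Tsuruta (2026). There the wrapped sinc estimator with $\nu=1$ has MISE $3/(4\pi n)$. At $n=1000$ this equals $2.39\times10^{-4}$, close to the $2.41\times10^{-4}$ that he reports with the empirical rule selector. As $\rho\to1/2$, the information bound tends to one third of the sinc estimator's MISE.

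## 4 Conclusion

For strictly positive circular densities whose characteristic function has finite support, the asymptotic efficiency of kernel estimation depends on the gaps in that support. Without gaps, the wrapped sinc kernel and the wrapped trapezoid kernel with $c=2$ are within sharp factors of about $4.1947$ and $6.3245$ of the information bound. With gaps, even the best kernel can lose a factor of order $T^2$, and this order cannot be exceeded.

We have not determined the leading constants in Theorems 3 and 4. It also remains to decide whether the loss without gaps stays bounded on a torus, where the factorization used for Theorem 2 is not available.

## Appendix A: Proofs

The letters $C$ and $c_0$ denote positive absolute constants that may change from line to line. For $p\in\mathcal P_\Lambda$, we call $\langle g\bar h/p\rangle$ the *information product*. Let
$$H(p):=\{g\in\mathcal T_\Lambda^0:\langle g^2/p\rangle<\infty\},$$
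and let $H^*(p)$ be the complex span of $H(p)$ and $p$. Thus $H^*(p)$ consists of all complex trigonometric polynomials $g$ with frequencies in $\Lambda$ and $\langle|g|^2/p\rangle<\infty$.

Every zero of $p$ has even order. A polynomial $g$ satisfies $\langle|g|^2/p\rangle<\infty$ exactly when it vanishes at each zero of $p$ to at least half that order. In particular, $p'\in H(p)$.

**Lemma 1.** *(a) If $(g_j)$ is a basis of $H(p)$ that is orthonormal for the information product, then $V_\Lambda(p)=\sum_j\|g_j\|^2$. For such a basis of $H^*(p)$, the sum equals $V_\Lambda(p)+\|p\|^2$.*

*(b) The function $V_\Lambda$ is upper semicontinuous on $\mathcal P_\Lambda$.*

*(c) For $p\in\mathcal P^\circ_\Lambda$,*
$$V_\Lambda(p)\ge\frac{\|p'\|^2}{\langle p'^2/p\rangle}\ge\min p.\tag{6}$$

*Proof.* (a) The supremum in Definition 1 equals $\sum_j\langle ug_j\rangle^2$. Summing over $u$ gives the first claim. For the information product, $p$ has norm one and is orthogonal to $H(p)$. The sum $\sum_j\|g_j\|^2$ is the trace of one Hermitian form relative to another, so it does not depend on the basis. This gives the second claim.

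(b) Let $p_k\to p$, fix $u$, and let $h_k$ attain the supremum for $p_k$. The supremum is non-negative, so $\|h_k\|\le2\max p_k$. Hence every subsequence of $(h_k)$ has a further subsequence converging to some $h\in\mathcal T_\Lambda^0$. Along it, Fatou's lemma gives
$$\limsup\,\{2\langle uh_k\rangle-\langle h_k^2/p_k\rangle\}\le2\langle uh\rangle-\langle h^2/p\rangle.$$
Thus each summand of $V_\Lambda$ is upper semicontinuous.

(c) Take $g_1$ proportional to $p'$ in (a). ∎

### Proof of Theorem 1

(a) Parametrize $\mathcal P_\Lambda$ by the coordinates of $q-1$ in an orthonormal basis of $\mathcal T^0_\Lambda$. Since $p>0$, it is an interior point, and the model is differentiable in quadratic mean there. Its information matrix $J=(\langle uv/p\rangle)_{u,v}$ is non-singular, and $\operatorname{tr}J^{-1}=V_\Lambda(p)$.

In such a model, the local asymptotic maximum of $n$ times the quadratic risk of any estimator of the parameter is at least $\operatorname{tr}J^{-1}$ (van der Vaart, 1998, Theorem 8.11). By Bessel's inequality, $2\pi$ times the integrated squared error of $\hat f_n$ is at least the squared error of the coordinates of $2\pi\hat f_n$. This proves (a).

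(b) Let $\Omega_n$ be the event that $|\hat\phi_t-\phi_t(f)|\le m^{-1/4}$ for all $|t|\le\log m$. Hoeffding's inequality gives
$$\Pr(\Omega_n^c)\le4(2\log m+1)e^{-\sqrt m/4}.$$
We always have $1/\log m\le w\le2\log m+1$. Taking $h=\tilde p_n$ in Definition 2 shows that
$$\|\tilde p_n\|\le|\hat\Lambda|^{1/2}\frac{\max w}{\min w}=O((\log n)^{5/2}).$$
Hence $\Omega_n^c$ contributes $o(1/n)$ to the MISE.

Fix a compact subset of $\mathcal P^\circ_\Lambda$. For large $n$, uniformly over this subset, $\Omega_n$ implies $\hat\Lambda=\Lambda$ and $\sup|w-p|\le|\Lambda|m^{-1/4}$.

Let $M[v]$ be the operator on $\mathcal T_\Lambda$ with quadratic form $\langle vh^2\rangle$. Condition on the first $m$ observations, on the event $\Omega_n$. The right-hand side of the equations in Definition 2 has expectation $\langle ph/w\rangle$, so $\tilde p_n$ is unbiased. Its variance satisfies
$$(n-m)\,\mathrm E\|\tilde p_n-p\|^2=\operatorname{tr}\big(M[1/w]^{-1}M[p/w^2]M[1/w]^{-1}\big)-\|p\|^2.$$
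The right-hand side converges uniformly to $\operatorname{tr}M[1/p]^{-1}-\|p\|^2$, which is $V_\Lambda(p)$ by Lemma 1(a). ∎

### Proof of Theorem 2

Write $V=V_{\Lambda_T}$. By the Fejér–Riesz theorem, the elements of $\mathcal P_{\Lambda_T}$ are exactly the functions
$$p=|P(e^{i\theta})|^2,\qquad P(z)=\sum_{j=0}^Ta_jz^j,\qquad\sum_j|a_j|^2=1.$$

*Step 1: a lower bound on $V$.* The $T+1$ functions
$$e^{-ik\theta}P(e^{i\theta}),\qquad k=0,\dots,T,\tag{7}$$
belong to $H^*(p)$ and are orthonormal for the information product. Each also has $\|\cdot\|$-norm one. Lemma 1(a) therefore gives
$$V(p)\ge T+1-\|p\|^2.\tag{8}$$

*Step 2: equality at a maximizer of $\|p\|^2$.* Let $\|p\|^2=S_T$. We claim that $P$ has $T$ zeros on the unit circle, counted with multiplicity.

Otherwise $p=p_1p_2$, where $p_1\ge0$ has degree at most $T-1$ and $p_2>0$ has degree at most one. Choose a real $h\ne0$ of degree at most one with $\langle p_1h\rangle=0$. For small $\eta>0$, both $p\pm\eta p_1h$ lie in $\mathcal P_{\Lambda_T}$. One of them has a larger norm than $p$, which is a contradiction.

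Consequently, for every $g\in H^*(p)$, the polynomial in $z=e^{i\theta}$ given by $e^{iT\theta}g$ is divisible by $P$. Its degree is at most $2T$, so (7) is a basis of $H^*(p)$. Thus equality holds in (8).

*Step 3: the size of $S_T$.* We prove that
$$S_T<1+\gamma T\qquad\text{and}\qquad S_T/T\to\gamma.\tag{9}$$
Put $r_t:=\sum_ja_{j+t}\bar a_j$, so that $\|p\|^2=\sum_t|r_t|^2=:S(a)$. The autocorrelation of the step function $x\mapsto a_{\lfloor x\rfloor}$ on $[0,T+1)$ is the piecewise linear interpolant of $(r_t)$. Integrating its squared modulus and rescaling gives
$$S(a)-\frac16\sum_t|r_{t+1}-r_t|^2\le\gamma(T+1).\tag{10}$$
The functional defining $\gamma$ is continuous on $L^2[0,1]$. Every element of that space is approximated by step functions on the grid of mesh $1/(T+1)$ as $T\to\infty$. Hence the maximum over $a$ of the left-hand side of (10), divided by $T+1$, tends to $\gamma$. This shows that $\liminf S_T/T\ge\gamma$.

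For the upper bound, take a maximizer $a$. Replacing $a_j$ by $|a_j|$, we may assume $a\ge0$. We use the discrete rearrangement inequality of Hardy et al. (1952, Theorem 373). It states that if $a$ and $r$ are non-negative finitely supported sequences, and $r$ is even with largest term $r_0$, then
$$\sum_{j,k}r_{j-k}a_ja_k\le\sum_{j,k}r^*_{j-k}a_j^+a_k^+.$$
Here $r^*$ is the symmetric decreasing rearrangement of $r$, and $a^+$ is the rearrangement with $a_0^+\ge a_1^+\ge a_{-1}^+\ge a_2^+\ge\cdots$.

In our case the left-hand side is $S(a)$. By the Cauchy–Schwarz inequality, the right-hand side is at most $S(a)^{1/2}S(a^+)^{1/2}$. A translate of $a^+$ is therefore also a maximizer, and we may assume that $a$ is unimodal.

Let $\mu:=\max_ja_j$. The difference sequence of $a$ is then a difference of two non-negative sequences, each with sum $\mu$. Correlating with $a$ shows that $(r_{t+1}-r_t)$ is a difference of two non-negative sequences, each with $\ell^2$-norm at most $\mu$. Hence
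$$\sum_t(r_{t+1}-r_t)^2\le2\mu^2.$$
The Lagrange equations for the maximizer are $S_Ta_j=\sum_kr_{j-k}a_k$ for $0\le j\le T$. Their right-hand sides are at most $S_T^{1/2}$. Thus $\mu^2\le1/S_T\le2/3$, since $1+\cos\theta$ has squared norm $3/2$. Substituting into (10) gives
$$S_T\le\gamma(T+1)+\tfrac29<\gamma T+1,$$
because $\gamma<7/9$. This proves (9).

*Step 4: conclusion.* By (9), $T+1-S_T>(1-\gamma)T>0$. By (4) and (8), every $p\in\mathcal P^\circ_{\Lambda_T}$ satisfies
$$\frac{2\pi n\,\mathrm{MISE}[\hat f_{T,c}]}{V(p)}\le1+\frac{T+D_{T,c}}{T+1-\|p\|^2}\le1+\frac{T+D_{T,c}}{T+1-S_T}.$$
Let $p\in\mathcal P^\circ_{\Lambda_T}$ tend to the maximizer in Step 2. Lemma 1(b) shows that the last expression is the supremum.

Finally, $D_{T,c}\le2(c-1)T/3$ and $D_{T,c}/T\to2(c-1)/3$. The strict bound and the limit now follow from (9). The statement about $\mathcal L(\Lambda_T)$ is the case $c=1$. ∎

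### Proof of Theorem 3(a)

Put $Y:=p'^2/p$, $I:=\langle Y\rangle$, and $\tau:=\|Y-I\|$. The function $Y$ vanishes at the extrema of $p$ but not identically, so $\tau>0$.

We use an integration by parts familiar from the regularity theory of square roots (Lions and Villani, 1995). Since $(p'^3/p)'=3Yp''-Y^2$ and $\langle p''\rangle=0$,
$$2I\tau\le I^2+\tau^2=\langle Y^2\rangle=3\langle(Y-I)p''\rangle\le3\tau\|p''\|.$$
By Parseval's identity, $I\le\frac32\|p''\|\le\frac32T\|p'\|$. Now (6) gives $\|p'\|\le\frac32TV_\Lambda(p)$ and $\min p\le V_\Lambda(p)$.

The Cauchy–Schwarz inequality gives
$$1-\min p\le\sum_{t\ne0}|\phi_t(f)|\le\frac\pi{\sqrt3}\|p'\|.$$
Therefore $1\le(1+\sqrt3\pi T/2)V_\Lambda(p)\le(1+3T)V_\Lambda(p)$. ∎

### Proof of Theorem 3(b) and (c)

We construct a polynomial majorant of $|\sin\theta|$ that touches it in each of $N$ consecutive cells. Subtracting $\sin\theta$ then produces a density with many zeros.

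*Step 1: notation and preliminary bounds.* Let $N\ge3$ be odd. Define the nodes and cells
$$x_j:=\frac{\pi j}N,\qquad I_j:=\Big[x_j-\frac\pi{2N},\,x_j+\frac\pi{2N}\Big],\qquad j=0,\dots,N-1.$$
Let $\mathcal E$ be the $N$-dimensional space of real trigonometric polynomials with even frequencies $|t|<N$. For $E\in\mathcal E$, discrete orthogonality gives
$$|E|_N^2:=\sum_jE(x_j)^2=N\|E\|^2.$$
In particular, arbitrary values at the nodes determine a unique element of $\mathcal E$.

For a $\pi$-periodic function $u$, put $[u]^2:=\sum_j\operatorname{ess\,sup}_{I_j}u^2$. On an interval of length $\ell$, a $C^1$ function satisfies $\sup u^2\le2\ell^{-1}\int u^2+2\ell\int u'^2$. If $u$ is $C^1$ on each half of each cell, summation gives
$$[u]^2\le4N\|u\|^2+\pi^2N^{-1}\|u'\|^2,\tag{11}$$
where $u'$ is the piecewise derivative. Since $\|E'\|\le N\|E\|$, it follows that
$$[E]\le4|E|_N,\qquad[E']\le4N|E|_N\qquad(E\in\mathcal E).\tag{12}$$

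Let
$$s(\theta):=|\sin\theta|=\frac2\pi-\frac4\pi\sum_{k\ge1}\frac{\cos2k\theta}{4k^2-1}.$$
Let $s_N\in\mathcal E$ be its partial sum over the frequencies below $N$, and put $e:=s-s_N$. Parseval's identity gives $\|e\|^2=O(N^{-3})$ and $\|e'\|^2=O(N^{-1})$. Away from $\pi\mathbb Z$ we have $e''=-s-s_N''$, whose squared norm is $O(N)$.

Apply (11) to $e$ and $e'$, and bound $s_N''$ term by term. We obtain an absolute constant $C_1$ such that
$$[e]\le C_1/N,\qquad[e']\le C_1,\qquad\sup|s_N''|\le C_1N.\tag{13}$$
Fix $C_2:=5C_1+4$ and $A:=10C_2^2$, and define the ripple
$$v(\theta):=\frac{2A}N\sin^2N\theta.$$
It vanishes at the nodes, and $v(\theta)\ge\frac12AN(\theta-x_j)^2$ on $I_j$.

*Step 2: a majorant with a contact point in every cell.* Let $\mathcal B$ be the set of even functions $R\in\mathcal E$ with $|R|_N\le(C_1+1)/N$. For $R\in\mathcal B$, define $\Phi R\in\mathcal E$ by
$$(\Phi R)(x_j):=R(x_j)+\max_{I_j}(e-R-v).$$
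The map $\Phi$ is continuous. The function $\Phi R$ is even because $e$, $R$, and $v$ are even and $\pi$-periodic.

Put $L_j:=\operatorname{ess\,sup}_{I_j}|e'-R'|$. By (12) and (13), $\sum_jL_j^2\le C_2^2$. Moreover,
$$(\Phi R)(x_j)-e(x_j)=\max_{\theta\in I_j}\big\{(e-R)(\theta)-(e-R)(x_j)-v(\theta)\big\}.\tag{14}$$
The expression in braces vanishes at $x_j$ and is at most $L_j|\theta-x_j|-\frac12AN(\theta-x_j)^2$. Hence (14) lies in $[0,L_j^2/(2AN)]$, and every maximizer $y_j$ satisfies
$$|y_j-x_j|\le\frac{2L_j}{AN}.\tag{15}$$
It follows that
$$|\Phi R|_N\le\frac{C_1}N+\frac{C_2^2}{2AN}\le\frac{C_1+1}N.$$
Thus $\Phi$ maps the compact convex set $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point $R$, which we keep from now on.

At the fixed point, $\max_{I_j}(e-R-v)=0$ for each $j$. Therefore the even, $\pi$-periodic polynomial $G:=s_N+R+v$ satisfies
$$G\ge s\ \text{ everywhere},\qquad G(y_j)=s(y_j)\quad(j=0,\dots,N-1).$$
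A smooth majorant cannot touch $|\sin\theta|$ at its corner, so $y_0\neq0$. By evenness we may take $y_0>0$. All the points $y_j$ then lie in $(0,\pi)$.

These points determine the elements of $\mathcal E$ stably. Indeed, (12) and (15) give
$$\Big(\sum_j|E(y_j)-E(x_j)|^2\Big)^{1/2}\le\frac{2C_2}{AN}[E']\le\frac12|E|_N,$$
and hence
$$|E|_N\le2\Big(\sum_jE(y_j)^2\Big)^{1/2}\qquad(E\in\mathcal E).\tag{16}$$

*Step 3: the density.* Put $q:=G-\sin\theta$ and $p:=q/\langle q\rangle$. Then $p\in\mathcal P_\Lambda$ for the set (5), $p(y_j)=0$ for every $j$, and $p(\pi-\theta)=p(\theta)$.

We have $q=(s-\sin\theta)+(R-e+v)$, and the second term is uniformly $O(1/N)$. Thus
$$p=\pi\max(-\sin\theta,0)+O(1/N)\quad\text{uniformly}.\tag{17}$$
In particular, $\|p\|^2\to\pi^2/4$. Also $p\le C/N$ on $[0,\pi]$, so every $g\in H(p)$ satisfies
$$\langle g^2/p\rangle\ge c_0N\int_0^\pi g^2d\theta.\tag{18}$$

The reflection $\theta\mapsto\pi-\theta$ splits $H(p)$ into a symmetric part $H_+$ and an antisymmetric part $H_-$. These are orthogonal for the information product. All their elements vanish at every $y_j$.

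*Step 4: the symmetric part.* An element $g\in H_+$ is a combination of $\sin\theta$, $\sin^2N\theta$, and an element of $\mathcal E$. Adding a multiple of $p$ removes the first term, so we can write
$$g+\beta p=E+\alpha\sin^2N\theta,\qquad E\in\mathcal E.$$
Both sides vanish at every $y_j$. If $\alpha=0$, then $E=0$ by (16), and $\langle g\rangle=0$ forces $\beta=0$ and $g=0$. The linear map $g\mapsto\alpha$ is therefore injective, and $\dim H_+\le1$.

If $H_+\ne\{0\}$, choose its generator $g_+$ with $\alpha=1$. By (15) and (16),
$$|E|_N\le2\sum_j\sin^2Ny_j\le2N^2\sum_j(y_j-x_j)^2\le\frac{8C_2^2}{A^2}\le1.$$
Hence $\|E\|\le N^{-1/2}$ and $\beta=\frac12+\langle E\rangle=O(1)$. By (17), $g_+$ differs from $\sin^2N\theta$ by $O(N^{-1/2})$ in $L^2[0,\pi]$. For large $N$, we obtain
$$\|g_+\|\le C,\qquad\int_0^\pi g_+^2d\theta\ge c_0.\tag{19}$$

*Step 5: the antisymmetric part.* The function
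$$g_-:=q'=-\cos\theta+s_N'+R'+2A\sin2N\theta$$
belongs to $H_-$. We claim that it spans $H_-$. After subtracting a multiple of $g_-$, any element of $H_-$ takes the form $E-\alpha\cos\theta$ with $E\in\mathcal E$ odd. If $\alpha=0$, then $E=0$ by (16).

Otherwise, normalize $\alpha=1$. Since $y_j\in(0,\pi)$, we have $E(y_j)=\cos y_j=s'(y_j)$, that is, $(E-s_N')(y_j)=e'(y_j)$. By (13) and (16), $|E-s_N'|_N\le2C_1$. By (12) and (13), $\sup|E'|\le9C_1N$. Because $E(0)=0$, (15) now gives
$$\frac12<\cos y_0=E(y_0)\le9C_1N\cdot\frac{2C_2}{AN}\le\frac25.$$
This contradiction proves the claim.

On $(0,\pi)$ we have $g_-=2A\sin2N\theta+R'-e'$, and $\|R'-e'\|=O(N^{-1/2})$. Since $\|s_N'\|\le1$, the bounds (19) also hold for $g_-$ when $N$ is large.

*Step 6: conclusion.* Lemma 1(a), (18), and (19) give
$$V_\Lambda(p)=\sum_\pm\frac{\|g_\pm\|^2}{\langle g_\pm^2/p\rangle}\le\frac CN,$$
where the term for $g_+$ is omitted if $H_+=\{0\}$. Since $|\Lambda|=N+4$ and $\pi^2/4<4$, we also have $|\Lambda|-\|p\|^2>N$ for large $N$.

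By Lemma 1(b), both inequalities persist on a neighbourhood of $p$ in $\mathcal P_\Lambda$, with $2C$ in place of $C$. This neighbourhood meets the dense open set $\mathcal P^\circ_\Lambda$, which proves (b).

For (c), part (a) and $Q_\Lambda\le2T$ give $\mathcal L(\Lambda)\le2T(3T+1)\le8T^2$. For large $T$, the lower bound follows from (b) with the largest odd $N\le T/2$. Decreasing $c_0$ covers the remaining values of $T$. ∎

### Proof of Theorem 4

Let $\Lambda=\{0,\pm1,\pm T\}$.

*Lower bound on $\mathcal L(\Lambda)$.* It suffices to treat large $T$. Put
$$q(\theta):=\kappa-\cos\theta+T^{-1}\cos T\theta,$$
where $\kappa$ is chosen so that $\min q=0$. Then $\cos(\pi/T)+1/T\le\kappa\le1+1/T$. Let $p:=q/\kappa$.

For $\pi/T<|\theta|\le\pi$ we have $q(\theta)>q(\pi/T)$, and $q''(0)=1-T<0$. Hence the even function $q$ has a zero $y\in(0,\pi/T]$. Since $\sin y\ne0$, the odd part of $H(p)$ is one-dimensional, and it is spanned by $q'$. Thus
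$$H(p)\subset\operatorname{span}\{\cos\theta,\ \cos T\theta,\ \sin\theta-\sin T\theta\}.$$

On $J:=[-T^{-1/2},T^{-1/2}]$ we have $q\le\theta^2/2+2/T\le3/T$. The Gram matrix of the three spanning functions under the uniform distribution on $J$ tends to $\operatorname{diag}(1,\frac12,\frac12)$. For large $T$ and every $g\in H(p)$, it follows that
$$\int_Jg^2d\theta\ge c_0T^{-1/2}\|g\|^2,\qquad\text{and hence}\qquad\langle g^2/p\rangle\ge c_0\sqrt T\,\|g\|^2.$$
Lemma 1(a) gives $V_\Lambda(p)\le C/\sqrt T$, while $|\Lambda|-\|p\|^2\to7/2$. Approximating $p$ from $\mathcal P^\circ_\Lambda$ and using Lemma 1(b), we obtain $\mathcal L(\Lambda)\ge c_0\sqrt T$.

*Upper bound on $\mathcal L(\Lambda)$.* Since $Q_\Lambda\le4$, it suffices to show that $V_\Lambda(p)\ge c_0/\sqrt T$ on $\mathcal P^\circ_\Lambda$. After a rotation,
$$p(\theta)=1-a\cos\theta+b\cos(T\theta-\eta),\qquad0<a,b\le2.$$
If $a+b\le1/2$, then $V_\Lambda(p)\ge1/2$ by (6). Assume therefore that $\max(a,b)\ge1/4$.

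Put $Z:=1+\cos(T\theta-\eta)\in[0,2]$. This function has a zero in $[-\pi/T,\pi/T]$, so positivity of $p$ gives $1-b\ge a\cos(\pi/T)$. For $2\pi/T\le|\theta|\le\pi$, it follows that
$$p\ge a\{\cos(\theta/2)-\cos\theta\}+bZ\ge c_0a\theta^2+bZ.$$
We also have $p'^2\le2a^2\theta^2+4b^2T^2Z$. In this range, therefore,
$$\frac{p'^2}p\le C+\frac{8b^2T^2}{c_0a\theta^2+2b}.$$
Because $\max(a,b)\ge1/4$, the integral of the right-hand side over $[-\pi,\pi]$ is at most $C(1+b^{3/2}T^2)$.

For $|\theta|\le2\pi/T$, Taylor's formula and $p\ge0$ give $p'^2/p\le2\sup|p''|\le2(a+bT^2)$. This range contributes at most $C(1+bT)$. With $z:=bT$, we conclude that
$$\langle p'^2/p\rangle\le C\big(1+z+z^{3/2}\sqrt T\big)\le C\sqrt T\,(1+z^2).$$
On the other hand, $\|p'\|^2=(a^2+z^2)/2\ge c_0(1+z^2)$, because $\max(a,z)\ge1/4$. Inequality (6) now gives $V_\Lambda(p)\ge c_0/\sqrt T$. ∎
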